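# Echoes at Rational Time Ratios in the Batch Minority Game at Large α

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the batch minority game with random external information at pairs of times that are both late and far apart, for large values of the ratio $\alpha=p/N$ of information values to agents. In this ergodic regime the volatility matrix $\Xi_{tt'}$ is usually taken to approach a constant. We find echoes instead. After a *tabula rasa* start, for coprime $a,b$ and $n\ge\alpha$, the entry $\Xi_{an,bn}$ equals $\frac12+\frac1{2ab}$ if $ab$ is odd and $\frac12$ if $ab$ is even, with error $O(\alpha^{-1/3})$. For the $N$-agent game at fixed large $\alpha$ and $N\to\infty$ we prove this, together with a formula for the whole matrix, up to times exponentially large in $\alpha$. When $\alpha$ lies between a large multiple of $\ln N$ and $N$, the time-averaged echoes last for ever. In the effective single agent theory at fixed large $\alpha$ they last for ever provided the memory kernel has norm at most $\frac12$. We prove this bound for the symmetric, extremely diluted game with initial valuations of density at most $\frac18$, but not for the fully connected game.

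## I. Introduction

In the minority game [1], $N$ agents respond to public information, which takes $p=\alpha N$ values, and each tries to end up in the smaller of two camps. Heimel and Coolen [2] introduced a deterministic batch version and derived equations for its dynamics at $N=\infty$. They recovered the transition at $\alpha_c\approx0.3374$ found by replica methods [3]. They also defined the volatility matrix $\Xi_{tt'}$, the covariance of the total bids at two times. Assuming a stationary state, they computed for $\alpha>\alpha_c$ the constant $\Xi(\infty)$ that it should approach at widely separated times. The stationarity assumption underlies the later theory as well [4–7]. Long-term memory has been located below the transitions of modified games [7,8], but Ref. [7] reports that no sign of ageing is seen in minority games.

Stationarity is normally formulated at a fixed separation $t'-t$, with $t\to\infty$. What happens if the *ratio* $t'/t$ is held fixed? To our knowledge this limit has not been examined. Deep in the ergodic phase one would expect to find $\Xi(\infty)$ again.

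In this paper we show that, for large $\alpha$, the answer depends on the arithmetic of the ratio. Start from zero valuations. Correlations decay within order $\sqrt\alpha$ steps, and the strategy choices at times $n$ and $2n$ are almost uncorrelated. Yet those at times $n$ and $3n$ have correlation close to $\frac13$. We establish this in three settings:

- for the $N$-agent game at fixed large $\alpha$ and $N\to\infty$, at times between $\alpha$ and $e^{c_0\alpha}$ (Theorem 1);
- for $K_0\ln N\le\alpha\le N$ and $N\to\infty$, in the average over infinite time (Theorem 2);
- for the effective single agent at fixed large $\alpha$, at all times beyond $\alpha$, under a bound on her memory kernel (Theorem 3). We prove this bound only for a diluted game of Ref. [7], with initial valuations of density at most $\frac18$.

The cause is that each agent carries a phase which the interactions cannot change. That an isolated sign-feedback loop is a circle rotation is classical in sigma-delta modulation [9], and the batch dynamics has the form of Welling's herding map [10]. Echoes from dephased oscillators are also well known [11,12], where they are excited by a pair of pulses. Here no pulse is applied. The heights $1/ab$ are a square-wave version of Franel's integral [13]. Our task is to show that an agent's decisions keep following her phase in the presence of $N-1$ others, long after the market appears to have relaxed.

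## II. Model Definitions

Agent $i$ has two strategies $R_{i1},R_{i2}\in\{-1,1\}^p$, with all entries independent and uniform. Put $\xi_i=\frac12(R_{i1}-R_{i2})$, $\omega_i=\frac12(R_{i1}+R_{i2})$ and $\Omega=N^{-1/2}\sum_i\omega_i$. Let $\xi$ be the $N\times p$ matrix with rows $\xi_i$. The valuation differences evolve as in [2]:

$$q(t+1)=q(t)-h-Js(t),\qquad s_i(t)=\operatorname{sgn}q_i(t),\qquad J=\frac2N\xi\xi^T,\qquad h=\frac2{\sqrt N}\xi\Omega,\tag{1}$$

with $\operatorname{sgn}0=1$. Throughout, the $q_i(0)$ are independent of each other and of the strategies, and have a common law supported in $[-\alpha,\alpha]$. The *tabula rasa* start is $q(0)=0$.

The total bids for the $p$ values of the information form the vector $A_t=\Omega+N^{-1/2}\xi^Ts(t)$. Let $\bar A_t$ be the mean of its components. We write $\langle f\rangle=N^{-1}\sum_if_i$ and $\|f\|^2=\langle f^2\rangle$. The correlation function and the volatility matrix are

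$$C_{tt'}=\langle s(t)s(t')\rangle,\qquad \Xi_{tt'}=p^{-1}A_t\cdot A_{t'}-\bar A_t\bar A_{t'}.$$

The stationary theory [2] gives the limits $C\to c$ and $\Xi\to(1+c)/2(1+k)^2$ at large separations. The persistent correlation $c$ and the integrated response $k$ are both $O(1/\alpha)$, so these limits are $0$ and $\frac12$ up to $O(1/\alpha)$.

We use the short-hands

$$\epsilon=\alpha^{-1/2},\qquad\delta=\alpha^{-1/3},\qquad x=q/\alpha,\qquad x_0=x(0),\qquad S(t)=\sum_{t'<t}s(t').$$

The positive constants $\alpha_0,c_0,K_0,K$, and those implied by $O(\cdot)$, are absolute unless stated otherwise. The value of $K$ may change from line to line. We always assume $\alpha\ge\alpha_0$, with $\alpha_0$ sufficiently large.

## III. The Correlations at Widely Separated Times

Let $\hat p_n=\mathbb E\cos(\pi nx_0)$. With $j,l$ running over the positive odd integers, define

$$\Psi_{tt'}=(-1)^{t+t'}\frac8{\pi^2}\sum_{j,l}\frac{\hat p_{j-l}}{jl}\exp\Big[-\frac{\pi^2(jt-lt')^2}{2\alpha}\Big].\tag{2}$$

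**Theorem 1.** *Let $N\to\infty$ at fixed $\alpha\ge\alpha_0$. With probability tending to one, for all $t,t'\in[\alpha,e^{c_0\alpha}]$,*

$$C_{tt'}=\Psi_{tt'}+O(\alpha^{-1/3}),\qquad \Xi_{tt'}=\tfrac12(1+\Psi_{tt'})+O(\alpha^{-1/3}).$$

The proof is in Section IV. We first work out what the formula says.

Let $t,t'\ge\alpha$. For fixed $j$ the numbers $jt-lt'$ are at least $\alpha$ apart, and likewise for fixed $l$. Since $2/jl\le j^{-2}+l^{-2}$, the series (2) converges absolutely. For the same reason, the terms with $|jt-lt'|\ge\alpha$ contribute only $O(e^{-\alpha})$.

*Small separations.* Put $t'=t+\tau$ with $\tau\ge1$. A term with $j\ne l$ and $|jt-lt'|<\alpha$ must have $j>l>t/\tau$, and there is at most one such $j$ for each $l$. Hence

$$\Psi_{t,t+\tau}=(-1)^\tau\frac8{\pi^2}\sum_jj^{-2}e^{-\pi^2j^2\tau^2/2\alpha}+O(\tau/t)+O(e^{-\alpha}).\tag{3}$$

The leading term is stationary, does not depend on the initial conditions, and decays on the scale $\sqrt\alpha$.

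*Fixed ratios.* Put $t=an$ and $t'=bn$, with $a,b$ coprime and $n\ge\alpha$. Now only the terms with $ja=lb$ matter. There are none if $ab$ is even. Otherwise they are $(j,l)=(rb,ra)$ with $r$ odd. Introduce the triangle wave

$$\operatorname{tri}(u)=1-2\operatorname{dist}(u,2\mathbb Z)=\frac8{\pi^2}\sum_{r\text{ odd}}\frac{\cos\pi ru}{r^2}.$$

We obtain $\Psi_{an,bn}=\mathcal E(a,b)+O(e^{-\alpha})$, with the echo heights

$$\mathcal E(a,b)=\begin{cases}\dfrac1{ab}\,\mathbb E\operatorname{tri}\big((b-a)x_0\big),&ab\text{ odd},\\[2mm]0,&ab\text{ even}.\end{cases}\tag{4}$$

For *tabula rasa* and odd $ab$ this is $1/ab$. The pairs $(n,3n)$ and $(2n,4n)$ have the same separation, but in the range of Theorem 1

$$\Xi_{n,3n}=\tfrac23+O(\delta),\qquad \Xi_{2n,4n}=\tfrac12+O(\delta).$$

No homogeneous start in $[-\alpha,\alpha]$ avoids the effect. The identity $\operatorname{tri}(2u)=2|\operatorname{tri}(u)|-1$ shows that $|\mathcal E(1,3)|<\frac1{11}$ forces $|\mathcal E(1,5)|>\frac1{11}$.

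*Prediction from the distant past.* Take *tabula rasa*, and let $\tilde A_t=A_t-\Omega$ be the part of the bid that depends on the strategy choices. Let $P$ be a product of distinct odd primes, and let $t=Pn$ with $n\ge\alpha$ and $t\le e^{c_0\alpha}$. For divisors $d,d'$ of $P$, Eq. (4) and Lemma 4(ii) of Appendix B give

$$p^{-1}\tilde A_{t/d}\cdot\tilde A_{t/d'}=\frac{\gcd(d,d')^2}{2dd'}+O(\delta).$$

This expression factorises over primes. With the Möbius function $\operatorname{mob}$, used as in the theory of dilated functions [14], we find

$$\frac1p\Big|\sum_{d|P}\frac{\operatorname{mob}(d)}d\tilde A_{t/d}\Big|^2=\frac12\prod_{\ell|P,\ \ell\text{ prime}}(1-\ell^{-2})+O_P(\delta).\tag{5}$$

The term $d=1$ is the present bid, with mean square $\frac12+O(\epsilon)$. All other terms come from the first third of the history. The product over all odd primes is $8/\pi^2$. At such times, for large $P$ and then large $\alpha$, this early history therefore predicts a fraction close to $1-8/\pi^2\approx19\%$ of the variance of $\tilde A_t$.

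## IV. The Conserved Phase

Write $J=\alpha(1+U)$. By Lemma 4, with probability tending to one, the operator norm obeys $\|U\|\le K\epsilon$. In particular $J$ is invertible. Define

$$w=-J^{-1}h,\qquad y(t)=wt-S(t),\qquad z(t)=Uy(t),\qquad u(t)=x_0+y(t).$$

Summing (1) over time gives $x(t)=u(t)+z(t)$. Each agent thus obeys

$$u(t+1)=u(t)+w-s(t),\qquad s(t)=\operatorname{sgn}[u(t)+z(t)].\tag{6}$$

The other agents enter only through $z$. Since $S(t)$ has the parity of $t$, we have the exact law

$$u(t)\equiv x_0+wt-t\pmod 2,$$

whatever $z$ may be. If $|u(t)|<1$ and $|z(t)|<|u(t)|$, this phase fixes the decision:

$$s(t)=(-1)^t\operatorname{sq}(x_0+wt),\qquad \operatorname{sq}(u)=\operatorname{sgn}\sin\pi u=\frac4\pi\sum_{j\text{ odd}}\frac{\sin\pi ju}j.\tag{7}$$

The danger is that $y$ grows, since $z=Uy$ then grows too and pushes $y$ further. Appendix A controls this feedback.

**Proof of Theorem 1.** Lemma 4 gives $\|U\|\le K\epsilon$, $\|w\|\le3\epsilon$ and $\|w1_{|w|>1/2}\|\le Ke^{-\alpha/128}$. For small enough $c_0$, Lemma 2(a) then applies with $T=e^{c_0\alpha}$. So $\|y(t)\|\le8$ and $\|z(t)\|\le K\epsilon$ for all $t\le T$.

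By Lemma 3, Eq. (7) holds at each such time for all agents except

- a fraction $O(\delta)$, and
- those for whom $x_0+wt$ lies within $2\delta$ of an integer.

Choose a Lipschitz function $\operatorname{sq}_\delta$, bounded by one, that equals $\operatorname{sq}$ outside the $2\delta$-neighbourhood of $\mathbb Z$. Choose also a Lipschitz function $I_\delta$ with values in $[0,1]$, equal to one on that neighbourhood and to zero outside the $3\delta$-neighbourhood. Then

$$\big|C_{tt'}-(-1)^{t+t'}\langle\operatorname{sq}_\delta(x_0+wt)\operatorname{sq}_\delta(x_0+wt')\rangle\big|\le K\delta+2\langle I_\delta(x_0+wt)+I_\delta(x_0+wt')\rangle.$$

Only finitely many pairs $(t,t')$ occur. By Lemma 4(iv) we may therefore replace all these averages, at a cost $O(\epsilon)$, by expectations in which $w$ becomes an independent Gaussian $W\sim\mathcal N(0,1/\alpha)$.

For $t\ge\alpha$, the variable $x_0+Wt$ modulo 2 has a density bounded by an absolute constant. So $\mathbb EI_\delta(x_0+Wt)=O(\delta)$, and

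$$C_{tt'}=(-1)^{t+t'}\,\mathbb E[\operatorname{sq}(x_0+Wt)\operatorname{sq}(x_0+Wt')]+O(\delta).\tag{8}$$

The bounded density also lets us insert the Fourier series in (7), which converges in $L^2$. The terms containing $jt-lt'$ give (2). Those containing $jt+lt'$ add up to $O(e^{-\alpha})$. The claim for $\Xi$ follows from Lemma 4(ii). ∎

## V. The Limit $t\to\infty$ in a Finite Market

If $\alpha$ is large compared with $\ln N$, no agent has $|w_i|>\frac12$, and the restriction on time disappears.

**Theorem 2.** *Let $N\to\infty$ with $K_0\ln N\le\alpha\le N$, and fix coprime $a,b\ge1$. Then*

$$\limsup_{T\to\infty}\Big|\frac1T\sum_{n=1}^TC_{an,bn}-\mathcal E(a,b)\Big|\to0$$

*in probability. The same holds with $2\Xi-1$ in place of $C$.*

**Proof.** For large $K_0$, Lemma 4 supplies the hypotheses of Lemma 2(b). Hence $\|z(t)\|\le K\epsilon$ at all times, and Lemma 3 applies at all times.

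Consider an agent with $w\ne0$, and let $n$ run through one parity class. Then $nw$ is equidistributed either on the circle $\mathbb R/2\mathbb Z$ or on a set of at least $1/|w|$ equally spaced points. For a step function bounded by one with $r$ jumps, the time average thus differs from the mean over the circle by $O(r|w|)$.

We apply this to two kinds of function of $v=nw$.

1. The indicators that $x_0+av$, or $x_0+bv$, lies within $2\delta$ of an integer. These have mean $4\delta$.
2. The product $\operatorname{sq}(x_0+av)\operatorname{sq}(x_0+bv)$. By Parseval's identity its mean is $\operatorname{tri}((b-a)x_0)/ab$ for odd $ab$, and zero for even $ab$.

All have $O(a+b)$ jumps, and the sign $(-1)^{(a+b)n}$ is $1$ when $ab$ is odd. Averaging over the agents gives a total error $O(\delta+(a+b)\epsilon)$, plus twice the fraction of agents with $w=0$. That fraction tends to zero by Lemma 4(iii). The law of large numbers for the $x_{0,i}$ gives (4), and Lemma 4(ii) gives the claim for $\Xi$. ∎

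## VI. The Effective Single Agent

We now ask whether the echoes survive at fixed $\alpha$ when $N\to\infty$ is taken before $t\to\infty$. We take the effective single agent equations as the definition of the infinite market. In this section and the next, $\langle\cdot\rangle$ denotes their expectation and $\|\cdot\|$ the corresponding $L^2$ norm. In our units the equations read

$$x(t+1)=x(t)-(Rs)(t)+\epsilon\eta(t)+\theta(t)/\alpha,\qquad R=1-G(1+\lambda G)^{-1}.\tag{9}$$

The noise $\eta$ is centred Gaussian, independent of $x_0$, with covariance

$$\Sigma=(1+\lambda G)^{-1}D(1+\lambda G^T)^{-1},\qquad D_{tt'}=1+C_{tt'}.$$

Here $C_{tt'}=\langle s(t)s(t')\rangle$ and $G_{tt'}=\partial\langle s(t)\rangle/\partial\theta(t')$. The derivative is taken at fixed $R$ and $\Sigma$, and we then set $\theta=0$. By causality, these relations determine $C$ and $G$ recursively.

The value $\lambda=1$ gives the equations of Heimel and Coolen, for which $\Xi=\frac12\Sigma$. The value $\lambda=0$ gives Galla's symmetric, extremely diluted game: it is Eqs. (10–12) of [7] at zero connectivity fraction and full symmetry.

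Summation by parts defines a *memory kernel* $M_{tt'}$, for $1\le t'<t$, through

$$\sum_{t'<t}(Rs)(t')=S(t)-(MS)(t).\tag{10}$$

If $R$ depends only on time differences, then $M_{tt'}=-R(t-t')$. In the stationary solution of [2], the signed row sums of $M$ therefore tend to $k/(1+k)\le1/\alpha$.

**Theorem 3.** *Let $\alpha\ge\alpha_0$ and $|q(0)|\le\alpha$.*

*(a) Let $\lambda\in\{0,1\}$, and suppose that*

$$\sum_{t'}|M_{tt'}|\le\tfrac12\quad\text{for all }t.\tag{11}$$

*Then for all $t,t'\ge\alpha$, with no upper limit,*

$$C_{tt'}=\Psi_{tt'}+O(\alpha^{-1/3}),\qquad\Sigma_{tt'}=1+\Psi_{tt'}+O(\alpha^{-1/3}).$$

*(b) Condition (11) holds if $\lambda=0$ and $q(0)$ has a density bounded by $\frac18$.*

For example, let $q(0)$ be uniform on $[-4,4]$ in the diluted game. Then $C_{an,bn}=1/ab+O(\delta)$ for all coprime odd $a,b$ and all $n\ge\alpha$, so $C$ has no limit at widely separated times.

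For the fully connected game started from *tabula rasa* we obtain an alternative. Either $\Xi$ has no such limit, or some row of $M$ has absolute sum above $\frac12$, which is at least $\alpha/2$ times the stationary signed sum.

### An operator form of the equations

We first bring (9) back to the form (1). The device is related to creation operators in free probability and to the decomposition of matrix products in [15].

Take a probability space carrying $x_0$ and independent standard Gaussians $g_0,g_1,\dots$, which are also independent of $x_0$. Let $\mathcal H\subset L^2$ be the closed span of the $g_n$, and $\Pi$ the orthogonal projection onto $\mathcal H$. Let $B$ be an isometry of $L^2$ that maps an orthonormal basis onto $g_1,g_2,\dots$. Then

$$B^*B=1,\qquad B^*g_0=0,\qquad B^*=B^*\Pi.$$

Put $U=\epsilon(B+B^*)+\lambda\epsilon^2\Pi$, so that $\|U\|\le3\epsilon$, and define

$$x(t+1)=x(t)-\epsilon g_0-(1+U)s(t),\qquad s(t)=\operatorname{sgn}x(t).\tag{12}$$

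We claim that this process solves (9), with the noise

$$\eta(t)=\nu(t)-\lambda\epsilon\Pi s(t),\qquad\nu(t)=-g_0-Bs(t).$$

These variables lie in $\mathcal H$, and $\nu$ has covariance $D$.

Suppose that (9) holds for the first $t$ steps, and that $\eta(0),\dots,\eta(t-1)$ have a non-degenerate covariance. Then $s(t)$ is a function of these variables and of $x_0$. Gaussian integration by parts gives

$$\epsilon\Pi s(t)=(G\eta)(t).$$

Hence $(1+\lambda G)\eta=\nu$ up to time $t$, so $\eta$ has covariance $\Sigma$. Since $B^*\nu=-s$, we also get

$$\epsilon B^*s=GB^*\eta=-G(1+\lambda G)^{-1}s.$$

Thus $s+\epsilon B^*s=Rs$, and (12) at time $t$ is (9).

Given $x_0$, every sign pattern of $s(1),\dots,s(t)$ has positive probability. So $s(0),\dots,s(t)$ are linearly independent, and $D$ and $\Sigma$ remain non-degenerate. This completes the induction.

We have also shown that $\epsilon\Pi s=(1-R)\nu$. Summing this over time and using (10) gives

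$$\epsilon\Pi S(t)=(MZ)(t),\qquad Z(t)=\sum_{t'<t}\nu(t')=-tg_0-BS(t).\tag{13}$$

## VII. The Limit $t\to\infty$ at Fixed $\alpha$

### The static solution

For $\rho\in[\frac12,1]$, consider the equation

$$\rho w=-\epsilon(g_0+Bm),\qquad m=\max(-1,\min(w,1)).$$

By the contraction principle it has a unique solution $w\in\mathcal H$, which depends continuously on $\rho$. Let $f$ be the probability that $|w|<1$. Gaussian integration by parts gives $\Pi m=fw$. Consequently

$$B^*m=-f\epsilon m/\rho,\qquad\langle g_0m\rangle=-f\epsilon/\rho.\tag{14}$$

By the intermediate value theorem we can choose $\rho$ such that

$$\rho-\lambda f\epsilon^2=1-f\epsilon^2/\rho=:\kappa.$$

Both $\rho$ and $\kappa$ are then $1+O(\epsilon^2)$. The variance of $w$ is

$$v^2=\epsilon^2(1+\|m\|^2)/\rho^2=\epsilon^2(1+O(\epsilon^2)).$$

Our choice of $\rho$ gives $-\epsilon g_0-(1+U)m=\kappa(w-m)$. With $y(t)=mt-S(t)$ and $z(t)=Uy(t)$, Eq. (12) becomes

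$$x(t)=x_0+\kappa t(w-m)+y(t)+z(t).\tag{15}$$

To find the structure of $z$, first apply $B^*$ to (13), and then take the inner product of (13) with $g_0$. The results are

$$\epsilon B^*S=-MS,\qquad\sum_{t'}M_{tt'}t'=-\epsilon\langle g_0S(t)\rangle.$$

Insert $S=mt-y$ and use (14). The terms linear in $t$ cancel, leaving

$$z(t)=z_G(t)+\epsilon\langle g_0y(t)\rangle m-(My)(t).\tag{16}$$

Here $z_G=\epsilon By+\lambda\epsilon^2\Pi y$ lies in $\mathcal H$, and $\|z_G(t)\|\le2\epsilon\|y(t)\|$.

### Proof of Theorem 3(a)

We show that $\|y(t)\|$ is bounded by an absolute constant. Put $d=\frac12\big|1-|w|\big|$, which is almost surely positive.

Consider first a fickle agent, $|w|<1$. If $s(t)y(t)>0$, then $|y(t+1)|\le\max(|y(t)|-d,2)$. Otherwise (15) forces $|y(t)|\le1+|z(t)|$, so $|y(t+1)|\le3+|z(t)|$.

Consider next a frozen agent with $w>1$. Her $y$ starts at zero and never decreases. It increases, by 2, only when $x(t)<0$, which requires $y(t)\le1+|z(t)|-dt$. The case $w<-1$ is symmetric.

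In all cases, therefore,

$$|y(t)|\le3+\max_{t'<t}\big(|z(t')|-d\,n_{t'}\big)_+,$$

where $n_{t'}=t-1-t'$ for fickle agents and $n_{t'}=t'$ for frozen ones. Bounding the maximum of exponentials by their sum, and using $\sum_{n\ge0}e^{-dn}\le1+1/d$, we get

$$\langle e^{|y(t)|}\mid w\rangle\le e^3(2+1/d)\max_{t'<t}\langle e^{|z(t')|}\mid w\rangle.\tag{17}$$

We now prove by induction on $t$ that

$$\langle e^{|y(t)|}\mid w\rangle\le e^{\Lambda},\qquad\Lambda=2\big[6+\ln(2+1/d)+|w|/v\big].\tag{18}$$

This holds at $t=0$. Whenever it holds, it implies $\langle y(t)^2\mid w\rangle\le2\Lambda^2+4$. The density of $w$ on $|w|\ge\frac12$ is bounded by an absolute constant, so the logarithm is square integrable, uniformly in $\alpha$. Hence (18) implies $\|y(t)\|\le Y$ for an absolute constant $Y$. We take $\alpha_0$ so large that $2\epsilon Y\le1$.

Assume (18) at all times before $t$, and let $t'<t$. We bound the three terms of (16) at time $t'$.

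- Given $w$, the variable $z_G(t')$ is Gaussian, with variance at most 1 and mean at most $|w|/v$ in modulus. So $\langle e^{2|z_G(t')|}\mid w\rangle\le2e^{2+2|w|/v}$.
- The middle term is at most 1 in modulus.
- By (11) and convexity of the exponential, $\langle e^{2|(My)(t')|}\mid w\rangle\le e^\Lambda$.

The Cauchy–Schwarz inequality now gives

$$\langle e^{|z(t')|}\mid w\rangle\le\exp(3+|w|/v+\Lambda/2).$$

Inserting this in (17) proves (18) at time $t$.

It follows that $\|z(t)\|\le3\epsilon Y$ for all $t$. On the event $|w|\le\frac12$ we have $m=w$, and (15) is Eq. (6). So Lemma 3 applies at every time. The variable $w$ is independent of $x_0$, and its law is within $O(\epsilon^2)$ of that of $W$ in total variation. This gives (8), and hence $C=\Psi+O(\delta)$. Finally, $\|\eta(t)-\nu(t)\|\le\epsilon$ gives $\Sigma=D+O(\epsilon)$. ∎

### Proof of Theorem 3(b)

For $\lambda=0$ the summed equation (9) is

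$$x(t)=x_0+\zeta(t)-S(t)+(MS)(t),\qquad\zeta=\epsilon Z.\tag{19}$$

Regard $S(t)$ as a function of $x_0$ and $\zeta(1),\dots,\zeta(t-1)$. Comparing Gaussian integration by parts with (13) gives

$$M_{tt'}=\epsilon^2\,\partial\langle S(t)\rangle/\partial\zeta(t').\tag{20}$$

We prove by induction that every row of $M$ is non-negative, with sum at most $\frac12$. Suppose this holds for the rows before $t$, which are the only ones that $S(t)$ involves.

Compare two solutions $S,S'$ of (19) whose inputs satisfy $x_0+\zeta\le x_0'+\zeta'$ at all times. The difference $S'-S$ is even, starts at zero, and changes by at most 2 per step. Suppose it has been non-negative so far. If it now vanishes, then $x\le x'$ and so $s\le s'$. Thus it never becomes negative. By (20), row $t$ is non-negative.

Now take $\zeta'=\zeta$ and $x_0'=x_0+2$. Suppose that $S'-S\le4$ so far. If it now equals 4, then $x'-x\le2-4+\frac12\cdot4=0$, so it cannot increase. Hence $F(u)=\langle S(t)\mid x_0=u\rangle$, defined for all real $u$ through (19), is non-decreasing and obeys $F(u+2)\le F(u)+4$.

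By monotonicity, raising all of $\zeta(1),\dots,\zeta(t-1)$ by $\psi>0$ increases $\langle S(t)\rangle$ by no more than raising $x_0$ by $\psi$. The density of $x_0$ is at most $\alpha/8$ and is supported in $[-1,1]$. The increase is therefore at most

$$\frac\alpha8\int_{-1}^1[F(u+\psi)-F(u)]\,du=\frac\alpha8\int_0^\psi[F(u+1)-F(u-1)]\,du\le\frac{\alpha\psi}2.$$

Dividing by $\psi$, letting $\psi\to0$ and using (20) bounds the sum of row $t$ by $\frac12$. ∎

## VIII. Discussion

In the regimes covered by our theorems, the batch minority game has two kinds of two-time behaviour. At separations small compared with its age it is stationary, by (3), and shows no trace of the initial conditions. At fixed time ratios it ages, with a scaling function supported on the ratios of odd integers. We do not contradict stationarity at fixed separation, nor the time-averaged order parameters computed in [2]. What fails is the passage from these to the correlations at arbitrary widely separated times.

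Two limitations should be stated plainly. First, we need $\alpha$ to be large and have not optimised the constants. We prove nothing about the neighbourhood of $\alpha_c$, and we have not carried out simulations.

Second, for the fully connected game at fixed $\alpha$ and $N=\infty$, persistence beyond the time $e^{c_0\alpha}$ remains conditional on (11). The difficulty lies with the exponentially rare agents who are close to freezing, because their valuations are only weakly restored. In the diluted game we controlled them through positivity of the kernel. For $\lambda=1$ one has instead $M=\Gamma(1+\Gamma)^{-1}$, where $\Gamma$ is $\epsilon^2$ times the response of $\langle S\rangle$ to the accumulated noise. Positivity of $\Gamma$ then no longer passes to $M$. We expect (11) to hold for large $\alpha$ in this case too.

## Appendix A: A Single Agent in the Field of the Others

**Lemma 1.** *Let real sequences $u,z$ satisfy (6), with $|w|\le\frac12$ and $|u(0)|\le1$. Then for $t\ge1$*

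$$|u(t)|\le1+|w|+\max_{1\le\tau\le t}\Big(|z(t-\tau)|-\frac{\tau-1}2\Big)_+,\tag{A1}$$

$$(|u(t)|-2)_+^2\le4\sum_{\tau=1}^t\Big(|z(t-\tau)|-\frac\tau2\Big)_+.\tag{A2}$$

**Proof.** Call the step at time $t'$ *aligned* if $s(t')u(t')\ge0$. An aligned step gives

$$|u(t'+1)|\le\max\big(|u(t')|-\tfrac12,\ 1+|w|\big).$$

At any other step we have $|u(t')|\le|z(t')|$ and $|u(t'+1)|\le|u(t')|+1+|w|$. Induction gives (A1).

For (A2), put $f_\tau=(|u(t-\tau)|-2-\tau/2)_+$, so that $f_t=0$. If the step at time $t-\tau$ is aligned, then $f_{\tau-1}\le f_\tau$. Otherwise

$$f_{\tau-1}\le f_\tau+2\qquad\text{and}\qquad f_{\tau-1}\le(|z(t-\tau)|-\tau/2)_+.$$

In both cases $f_{\tau-1}^2-f_\tau^2\le4(|z(t-\tau)|-\tau/2)_+$. Summing over $\tau$ gives (A2). ∎

**Lemma 2.** *In the $N$-agent game, suppose $\|U\|\le\gamma\le\frac12$.*

*(a) If $8\gamma^2(1+\ln T)\le1$ and $3T\|w1_{|w|>1/2}\|\le1$, then $\|y(t)\|\le8$ for all $t\le T$.*

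*(b) If $8\gamma^2(1+\ln(8\sqrt N))\le1$ and all $|w_i|\le\frac12$, then $\|y(t)\|\le8$ for all $t$.*

**Proof.** We have $y(0)=0$. Assume the bound before time $t$, so that $\|z\|\le8\gamma$ at those times.

For agents with $|w|\le\frac12$ we use $|y|\le3+(|u|-2)_+$. Equation (A2) and the inequality $(|z|-\tau/2)_+\le z^2/2\tau$ give

$$\big\|(|u(t)|-2)_+1_{|w|\le1/2}\big\|^2\le2\sum_{\tau\le T}\frac{64\gamma^2}\tau\le16.$$

For the other agents, $|y(t)|\le t(1+|w|)\le3T|w|$. Hence $\|y(t)\|\le3+4+1$, which proves (a).

In case (b), every $|z_i|$ before time $t$ is at most $8\gamma\sqrt N\le4\sqrt N$. The terms of (A2) with $\tau>8\sqrt N$ therefore vanish, and the same estimate holds for every $t$. ∎

The next lemma is stated on an arbitrary probability space. This may be the set of agents or the space of Section VI.

**Lemma 3.** *Suppose $|x_0|\le1$, and that (6) holds with $u(0)=x_0$ on the event $|w|\le\frac12$. Suppose also that $\|w\|\le K\epsilon$, and that $\|z(t')\|\le K\epsilon$ for all $t'\le t$. Then, outside an event of probability $O(K^2\delta)$, either $\operatorname{dist}(x_0+wt,\mathbb Z)\le2\delta$ or (7) holds at time $t$.*

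**Proof.** Discard the events $|w|>\delta$ and $|z(t)|>\delta$, and the events $|z(t-\tau)|>\delta+(\tau-1)/2$ for $1\le\tau\le t$. By Chebyshev's inequality their total probability is at most

$$K^2\epsilon^2\Big(3\delta^{-2}+4\sum_{r\ge1}r^{-2}\Big)=O(K^2\delta).$$

On the remaining event, (A1) gives $|u(t)|\le1+2\delta$. Now $u(t)=x_0+wt-S(t)$. If $x_0+wt$ is farther than $2\delta$ from $\mathbb Z$, it follows that $2\delta<|u(t)|<1$. Then

$$s(t)=\operatorname{sgn}u(t)=\operatorname{sq}(u(t))=(-1)^t\operatorname{sq}(x_0+wt).\qquad∎$$

## Appendix B: Properties of the Disorder

**Lemma 4.** *Let $N\to\infty$ with $\alpha_0\le\alpha\le N$. Each of the following holds with probability tending to one.*

*(i) $\|U\|\le K\epsilon$ and $\|w\|\le3\epsilon$.*

*(ii) For all $t,t'$, both $\Xi_{tt'}-\frac12$ and $p^{-1}\tilde A_t\cdot\tilde A_{t'}$ equal $\frac12C_{tt'}+O(\epsilon)$.*

*(iii) If $\alpha\ge64\ln N$, then all $|w_i|\le\frac12$, and at most $N^{2/3}$ of the $w_i$ vanish.*

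*(iv) If $\alpha$ is fixed, then $\|w1_{|w|>1/2}\|\le Ke^{-\alpha/128}$. Moreover, for any fixed Lipschitz function $F$ with $|F|\le1$,*

$$|\langle F(w,x_0)\rangle-\mathbb EF(W,x_0)|\le K\epsilon.$$

**Proof.** (i) We use Theorem 4.6.1 of [16]. For a $p\times N$ matrix $X$ with independent, centred, isotropic and uniformly sub-Gaussian rows, with $p\ge N$, it gives $\|p^{-1}X^TX-1\|\le K\sqrt{N/p}$ with probability at least $1-2e^{-N}$. Taking $X=\sqrt2\xi^T$ bounds $U$. In particular $\|U\|\le\frac12$.

Next, $w=-V\Omega$ with $V=\sqrt N(\xi\xi^T)^{-1}\xi$, and

$$VV^T=2\alpha^{-1}(1+U)^{-1}\preceq4/\alpha.$$

Given $\xi$, the $\Omega^\mu$ are independent. Each is $N^{-1/2}$ times a sum of $n_\mu$ fair signs, where $n_\mu$ is the number of zeros in column $\mu$ of $\xi$. By Hoeffding's inequality, $\max_\mu|n_\mu/N-\frac12|\to0$ in probability. The quadratic form $\|w\|^2$ has conditional mean at most $4/\alpha$. Its conditional variance is at most $KN^{-2}\operatorname{Tr}(VV^T)^2\le K/\alpha^2N$. Chebyshev's inequality proves (i).

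(ii) Chebyshev's inequality also gives

$$\big|p^{-1}|\Omega|^2-\tfrac12\big|\le\epsilon,\qquad\Big|p^{-1}\sum_\mu\Omega^\mu\Big|\le\epsilon,\qquad|\xi\mathbf 1|^2\le Np,$$

where $\mathbf 1$ is the vector of ones. The last two bounds imply $|\bar A_t|\le2\epsilon$ for all $t$. The claim now follows from (i) and the identities

$$p^{-1}\tilde A_t\cdot\tilde A_{t'}=\tfrac12\langle s(t)(1+U)s(t')\rangle,\qquad p^{-1}\Omega\cdot\tilde A_t=-\tfrac12\langle s(t)(1+U)w\rangle.$$

(iii) Given $\xi$, each $w_i$ is a weighted sum of fair signs whose squared weights add up to at most $4/\alpha$. So $|w_i|>\frac12$ has probability at most $2e^{-\alpha/32}\le2N^{-2}$, and a union bound gives the first claim.

Row $i$ of $V$ has a non-zero entry, say in column $\mu$. The variable $\Omega^\mu$ takes any given value with probability $O(N^{-1/2})$. Hence $w_i=0$ has probability $O(N^{-1/2})$, and Markov's inequality gives the second claim.

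(iv) Given $\xi$, couple each $\Omega^\mu$ by quantiles to a Gaussian $\Omega_G^\mu\sim\mathcal N(0,\frac12)$, independently for different $\mu$. The central limit theorem and convergence of second moments give $|\Omega-\Omega_G|^2=o(p)$ in probability. So $w_G=-V\Omega_G$ obeys $\|w-w_G\|\to0$.

Given $\xi$ and $x_0$, the vector $w_G$ is Gaussian with covariance $\alpha^{-1}(1+U)^{-1}$. By the Gaussian Poincaré inequality, the quantities $\langle F(w_G,x_0)\rangle$ and $\|(|w_G|-\frac14)_+\|$ have conditional variances tending to zero.

Each component of $w_G$ has variance $\alpha^{-1}(1+O(\epsilon))\le2/\alpha$. Its law is therefore within $O(\epsilon)$ of that of $W$ in total variation. Together with the law of large numbers for the $x_{0,i}$, this proves the claim for $F$.

The Gaussian tail bound shows that the conditional mean of $\|(|w_G|-\frac14)_+\|$ is at most $Ke^{-\alpha/128}$. Since $|w|1_{|w|>1/2}\le2(|w|-\frac14)_+$, the remaining claim follows. ∎

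## References

1. D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).
2. J. A. F. Heimel and A. C. C. Coolen, Phys. Rev. E **63**, 056121 (2001); cond-mat/0012045.
3. D. Challet, M. Marsili and R. Zecchina, Phys. Rev. Lett. **84**, 1824 (2000).
4. A. C. C. Coolen, J. A. F. Heimel and D. Sherrington, Phys. Rev. E **65**, 016126 (2001).
5. T. Galla and D. Sherrington, *Strategy correlations and timing of adaptation in Minority Games*, cond-mat/0503743.
6. A. C. C. Coolen, *The Mathematical Theory of Minority Games* (Oxford University Press, 2005).
7. T. Galla, *Statistical mechanics of dilute batch minority games with random external information*, cond-mat/0406158.
8. J. A. F. Heimel and A. De Martino, J. Phys. A **34**, L539 (2001).
9. R. M. Gray, IEEE Trans. Commun. **35**, 481 (1987).
10. M. Welling, *Herding dynamical weights to learn*, Proc. ICML (2009).
11. E. L. Hahn, Phys. Rev. **80**, 580 (1950).
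12. E. Ott, J. H. Platig, T. M. Antonsen and M. Girvan, *Echo phenomena in large systems of coupled oscillators*, arXiv:0807.4499.
13. J. Franel, Nachr. Ges. Wiss. Göttingen, 198 (1924).
14. A. Wintner, Amer. J. Math. **66**, 564 (1944).
15. G. Yang, *Tensor Programs III: Neural matrix laws*, arXiv:2009.10685.
16. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).
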